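# The missing factor in the Kearns–Saul inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the form given by Bercu, Delyon and Rio, the Kearns–Saul inequality bounds by $e^{-x^2}$ the tail of a normalized sum of centered random variables $X_k\le b_k$ with variances at most $\theta_kb_k^2$. Assuming $v\le\theta_k\le1$, we find the largest possible tail up to absolute constants, for all $0<v\le1$ and $x>0$. For independent summands, the factor missing from the inequality is $(1+vx^2/(1+|\log v|))^{-1/2}$. For martingale differences with predictable $b_k$ and $\theta_k$, it is the fractional power $(1+x^2)^{-\rho/2}$, where $\rho=2v|\log v|/(1-v^2)$ for $v<1$ and $\rho=1$ for $v=1$. When $v<1$, this exponent is attained by independent two-valued variables with predictable weights, so that normal domination with the Kearns–Saul variance fails. By contrast, the slightly weaker variance form of Hoeffding's inequality, due to the same authors, admits the full Gaussian factor, even for martingales.

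## 1 The Kearns–Saul inequality

Kearns and Saul [12] sharpened Hoeffding's inequality [11] by taking the asymmetry of the summands into account. Bercu, Delyon and Rio [4, Section 2.5] base their subGaussian inequalities on a one-sided version of this bound. We determine how much that version can still be improved. The present section states the answer. Section 2 treats independent sums, Section 3 constructs martingales with large tails, and Section 4 proves the matching inequalities.

Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_k)$, and let $S_k=X_1+\dots+X_k$. Our standing assumption is that, almost surely,
$$
\mathbb E[X_k\mid\mathcal F_{k-1}]=0,\qquad X_k\le b_k,\qquad \mathbb E[X_k^2\mid\mathcal F_{k-1}]\le\theta_kb_k^2, \tag{1.1}
$$
where $b_k\ge0$ and $0<\theta_k\le1$ are $\mathcal F_{k-1}$-measurable. The *independent case* is the one where the $X_k$ are independent and the $b_k$, $\theta_k$ are constants. For $\theta=e^{-w}$ with $w>0$, put
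$$
\varphi(\theta)=\frac{1-\theta^2}{w},\qquad \rho(\theta)=\frac{2\theta}{\varphi(\theta)}=\frac{w}{\sinh w},
$$
and let $\varphi(1)=2$, $\rho(1)=1$. Both functions are increasing on $]0,1]$. Finally, let
$$
A_k=b_1^2\varphi(\theta_1)+\dots+b_k^2\varphi(\theta_k).
$$
According to [4, Theorem 2.33], the normalization $A_n\le1$ implies, in the independent case,
$$
\mathbb P(S_n\ge x)\le e^{-x^2}\qquad(x>0). \tag{1.2}
$$
The same proof, carried out conditionally, gives (1.2) for martingales. Ratios $\theta_k>1$ are also allowed in [4], with $\varphi(\theta)=2\theta$. They add no generality, because replacing $(b_k,\theta_k)$ by $(b_k\sqrt{\theta_k},1)$ leaves $A_n$ unchanged.

For $0<v\le1$, let $P_{\rm mart}(v,x)$ be the supremum of $\mathbb P(S_n\ge x)$ over all $n$ and all sequences satisfying (1.1) with $\theta_k\ge v$ and $A_n\le1$ almost surely. Let $P_{\rm ind}(v,x)$ be the same supremum in the independent case. We write $\asymp$ when the ratio of two quantities lies between two positive absolute constants.

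**Theorem 1.1.** *For all $0<v\le1$ and $x>0$,*
$$
P_{\rm ind}(v,x)\asymp\Big(1+\frac{vx^2}{1+|\log v|}\Big)^{-1/2}e^{-x^2}, \tag{1.3}
$$
$$
P_{\rm mart}(v,x)\asymp(1+x^2)^{-\rho(v)/2}\,e^{-x^2}. \tag{1.4}
$$

*Remark 1.2.* For fixed $v<1$ and large $x$, one gains a factor of order $1/x$ in (1.2) under independence, but only $x^{-\rho(v)}$ for martingales. Our examples have two-valued conditional laws. The lower bound in (1.3) therefore also limits any improvement of the first inequalities in Theorems 2.45 and 2.49 of [4].

*Remark 1.3.* The function $\varphi$ is known to be optimal at the level of Laplace transforms [5, 6]. The question here is the factor in front of the exponential. Talagrand [14] restored a factor of order $1/x$ in Hoeffding's inequalities, and Fan, Grama and Liu [8] obtained corresponding two-sided estimates. These results concern independent summands, in a range of $x$ governed by the size of the summands relative to the standard deviation of the sum.

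For martingales, Bentkus [3] proved comparisons with binomial tails under nonrandom bounds. Bentkus [2] and Pinelis [13] proved comparisons with normal tails, with variances that exceed $A_n/2$ for asymmetric summands. In these comparisons, martingales obey the same bounds as independent sums. Theorem 1.1 shows that, under the Kearns–Saul normalization with $v<1$, the ratio between the two worst cases is unbounded.

*Remark 1.4.* Gurel-Gurevich, Peres and Zeitouni [10] and Armstrong and Zeitouni [1] found anomalous exponents for the probability that a controlled martingale ends near its starting point. The exponent in [1] comes from a nonlinear eigenvalue problem. Ours concerns large deviations and is an explicit ratio of variances. Its mechanism is closer to the one found by Grünwald and de Rooij [9] for the redundancy of plug-in codes in a misspecified model.

We shall use two known inequalities. Let $\xi_\theta$ take the values $1$ and $-\theta$ with probabilities $\theta/(1+\theta)$ and $1/(1+\theta)$. If $X$ is centered, $X\le b$ and $\mathbb E[X^2]\le\theta b^2$, then
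$$
\mathbb E[(X-a)_+^2]\le\mathbb E[(b\xi_\theta-a)_+^2]\qquad(a\in\mathbb R), \tag{1.5}
$$
$$
\log\mathbb E[e^{tX}]\le b^2\varphi(\theta)t^2/4\qquad(t\ge0). \tag{1.6}
$$
These are Lemmas 2.23 and 2.36 of [4]. The first is due to Bentkus [3].

Both lower bounds use Cramér's change of measure at the positive $t$ for which (1.6) is an equality. Given $v=e^{-w}$ with $w>0$, let $\xi_1,\xi_2,\dots$ be independent copies of $\xi_v$, and set
$$
d=w\tanh(w/2),\qquad \eta_k=(w+d)\xi_k-d .
$$
Since $w+d=2w/(1+v)$, the variables $\eta_k$ take the values $\pm w$, and
$$
(w+d)^2\varphi(v)=4d. \tag{1.7}
$$
Let $\mathbb Q$ be the law under which the $\eta_k$ are independent and equal to $w$ with probability $1/(1+v)$. Direct computation gives, on $\sigma(\eta_1,\dots,\eta_n)$,
$$
\frac{d\mathbb P}{d\mathbb Q}=e^{-(\eta_1+\dots+\eta_n)},\qquad \mathbb E_{\mathbb Q}[\eta_k]=d,\qquad \operatorname{Var}_{\mathbb Q}(\eta_k)=w^2-d^2=2\rho(v)d. \tag{1.8}
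$$
From now on, $K$ denotes a positive absolute constant that may change from line to line, and $G$ is a standard normal variable.

## 2 Independent random variables

This section proves (1.3). Throughout it, we write
$$
w=|\log v|,\qquad u=x^2,\qquad \lambda=\frac{vu}{1+w}.
$$

### 2.1 The lower bound

Suppose first that $w\le4$ or $u\le4$. Independent symmetric signs divided by $\sqrt{2n}$ satisfy (1.1) with $\theta_k=1$ and $A_n=1$. By the central limit theorem,
$$
P_{\rm ind}(v,x)\ge\mathbb P(G\ge\sqrt2\,x)\ge K^{-1}(1+u)^{-1/2}e^{-u}.
$$
This is enough, because $1+u\le K(1+\lambda)$ in both situations.

Suppose now that $w>4$ and $u>4$. Put
$$
m=\lceil u/w\rceil,\qquad w'=u/m,\qquad v'=e^{-w'}.
$$
Then $2\le w'\le w$, so that $v'\ge v$. Define $d$, $\eta_k$ and $\mathbb Q$ with $v'$ in place of $v$, and take
$$
X_k=\frac{\eta_k+d}{2\sqrt{nd}},\qquad 1\le k\le n.
$$
By (1.7), $A_n=1$. If $\eta_1+\dots+\eta_n=u$, then $S_n=(u+nd)/(2\sqrt{nd})\ge x$. Hence (1.8) gives, for every $n$,
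$$
P_{\rm ind}(v,x)\ge e^{-u}\,\mathbb Q(T=n), \tag{2.1}
$$
where $T$ is the first time at which the simple random walk with steps $\eta_k/w'$ reaches $m$.

With $p=1/(1+v')$, the variance of this passage time is
$$
\operatorname{Var}_{\mathbb Q}(T)=\frac{4mp(1-p)}{(2p-1)^3}\le Kmv',
$$
since $w'\ge2$. By Chebyshev's inequality, some integer $n$ satisfies
$$
\mathbb Q(T=n)\ge K^{-1}(1+mv')^{-1/2}.
$$

It remains to check that $mv'\le K(1+\lambda)$. This is clear for $m=1$. For $m\ge2$, we have $w'\ge w(1-1/m)$ and $m\le2u/w$. Thus $mv'\le we^{-w/2}\le1$ when $m\le w$, and $mv'\le emv\le2euv/w$ when $m>w$. The lower bound now follows from (2.1). $\square$

*Example 2.1.* Take $v=e^{-x^2}$, $n=1$ and $X_1=\xi_v/\sqrt{\varphi(v)}$. Then $A_1=1$ and $\mathbb P(X_1\ge x)=1/(1+e^{x^2})$. Without a lower bound on the $\theta_k$, no function of $x$ can therefore improve (1.2) by more than the factor $1+e^{-x^2}$.

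### 2.2 The upper bound

We need Esseen's concentration inequality [7]. If $Y_1,\dots,Y_n$ are independent and $Y_k'$ is an independent copy of $Y_k$, then
$$
\sup_a\mathbb P\Big(a\le\sum_kY_k\le a+1\Big)\le K\Big(\sum_k\mathbb E\big[\min((Y_k-Y_k')^2,1)\big]\Big)^{-1/2}. \tag{2.2}
$$

Discard the indices with $b_k=0$, and multiply the $X_k$ and $b_k$ by $2x$. The threshold becomes $N=2u$, and the numbers $c_k=b_k^2\varphi(\theta_k)/2$ have sum at most $N$. Let $Y=\sum_kY_k$, where the $Y_k$ are independent and distributed as $b_k\xi_{\theta_k}$. Applying (1.5) to one summand at a time, we get
$$
\mathbb P(S_n\ge N)\le\mathbb E[(Y-N+1)_+^2].
$$

Let $\widetilde{\mathbb P}$ have density proportional to $e^Y$, and put
$$
q=\sup_a\widetilde{\mathbb P}(a\le Y\le a+1),\qquad \delta_k=\frac{c_k}2-\log\mathbb E[e^{Y_k}],\qquad \Delta=\frac12\Big(N-\sum_kc_k\Big)+\sum_k\delta_k.
$$
All the terms of $\Delta$ are nonnegative, by (1.6). Changing measure and splitting the range of $Y$ into unit intervals gives
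$$
\mathbb P(S_n\ge N)\le e^{-u-\Delta}\,\widetilde{\mathbb E}\big[(Y-N+1)_+^2e^{-(Y-N)}\big]\le Kq\,e^{-u-\Delta}. \tag{2.3}
$$

We show that each summand contributes either to the sum in (2.2) or to $\Delta$. Fix $k$ and write $\theta_k=e^{-2h}$ and $a=b_k(1+\theta_k)/2$, so that $0\le h\le w/2$. Then $Y_k=a(\varepsilon+\tanh h)$, where
$$
\mathbb P(\varepsilon=\pm1)=\frac{e^{\mp h}}{2\cosh h},\qquad c_k=a^2\,\frac{\tanh h}{h}. \tag{2.4}
$$
Here $\tanh h/h=1$ for $h=0$. Call the index $k$ *small* if $a<2h+1$, and *large* otherwise.

For a small index, the product of the two probabilities of $Y_k$ under $\widetilde{\mathbb P}$ is
$$
\frac1{4\cosh^2(a-h)}\ge\frac{e^{-2h-2}}4\ge\frac vK .
$$
Moreover, (2.4) gives $c_k\le K(1+w)\min(4a^2,1)$. Therefore
$$
\widetilde{\mathbb E}\big[\min((Y_k-Y_k')^2,1)\big]\ge\frac{vc_k}{K(1+w)}. \tag{2.5}
$$

For a large index, (2.4) gives
$$
\delta_k=\int_h^{a-h}\psi(z)\,dz,\qquad\text{where}\quad\psi(z)=z\,\frac{\tanh h}h-\tanh z .
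$$
On $[h,\infty[$ the function $\psi$ is convex and nonnegative, and $\psi(h)=0$. Hence $\psi(z)\ge2(z-h)\psi(h+1/2)$ for $z\ge h+1/2$, and
$$
\delta_k\ge\tfrac34(a-2h)^2\,\psi(h+1/2).
$$
As a function of $h\ge0$, the product $(1+h)\psi(h+1/2)$ is continuous, is positive, and tends to $1/2$ at infinity. It is thus bounded away from zero. Since $c_k\le a^2\le(1+2h)^2(a-2h)^2$, we obtain
$$
\delta_k\ge\frac{c_k}{K(1+w)^3}\ge\frac{vc_k}{K(1+w)}. \tag{2.6}
$$

If the sum of the $c_k$ over the small indices is at least $N/2$, then (2.2) and (2.5) give $q\le K\lambda^{-1/2}$. Otherwise, (2.6) and the definition of $\Delta$ give $\Delta\ge\lambda/K$. As $q\le1$ and $\Delta\ge0$, in both cases $qe^{-\Delta}\le K(1+\lambda)^{-1/2}$. Together with (2.3), this proves (1.3). $\square$

## 3 Predictable weights

We turn to the lower bound in (1.4). For fixed $v<1$, the law of the noise need not depend on the past. It is enough that the weights do.

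**Theorem 3.1.** *For all $0<v\le1$ and $x>0$,*
$$
P_{\rm mart}(v,x)\ge K^{-1}(1+x^2)^{-\rho(v)/2}e^{-x^2}. \tag{3.1}
$$
*Moreover, let $v<1$, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi_v$. For every $x>0$, there are an integer $n$ and weights $b_k=b_k(\xi_1,\dots,\xi_{k-1})\ge0$ such that $\varphi(v)\sum_{k\le n}b_k^2\le1$ and*
$$
\mathbb P\Big(\sum_{k=1}^nb_k\xi_k\ge x\Big)\ge\frac{v^6}{128}\,(1+x^2)^{-\rho(v)/2}e^{-x^2}. \tag{3.2}
$$

*Remark 3.2.* The normal law associated with (1.2) has tail $\mathbb P(G\ge\sqrt2\,x)$, of order $x^{-1}e^{-x^2}$. For every $v<1$, (3.2) rules out a bound by a constant multiple of this tail, even if the constant depends on $v$.

The construction recomputes the optimal Chernoff parameter after each step. It then chooses the next weight so that (1.6) is an equality at that parameter.

**Proof of Theorem 3.1.** The case $v=1$ follows from (1.3), so let $v=e^{-w}<1$ and $\rho=\rho(v)$. Denote the unused part of the normalization, the distance to the threshold, and the current exponent by
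$$
s_k=1-A_k,\qquad y_k=x-S_k,\qquad J_k=y_k^2/s_k .
$$
Let $T$ be the first $k\ge0$ with $J_k\le2w+2$. For $k<T$, set
$$
X_{k+1}=\frac{s_k}{2y_k}(w+d)\,\xi_{k+1}=\frac{s_k}{2y_k}(\eta_{k+1}+d).
$$
By (1.7),
$$
s_{k+1}=s_k\Big(1-\frac d{J_k}\Big),\qquad y_{k+1}=y_k\Big(1-\frac{\eta_{k+1}+d}{2J_k}\Big).
$$
Both remain positive, because $d\le w$ and $J_k>2w+2$. It follows that
$$
J_{k+1}=J_k-\eta_{k+1}+R_{k+1},\qquad\text{where}\quad R_{k+1}=\frac{(\eta_{k+1}-d)^2}{4(J_k-d)}. \tag{3.3}
$$

We first estimate $R=R_1+\dots+R_T$ under $\mathbb Q$. On $\{k<T\}$, (1.8) yields
$$
\mathbb E_{\mathbb Q}[R_{k+1}\mid\mathcal F_k]=\frac{\rho d}{2(J_k-d)},\qquad
\mathbb E_{\mathbb Q}[J_{k+1}\mid\mathcal F_k]\le J_k-d+\frac d{2(J_k-d)}. \tag{3.4}
$$
The nonnegative sequence $(J_k)$ thus has drift at most $-3d/4$ before time $T$, so $T$ is finite $\mathbb Q$-almost surely.

Assume that $T>0$, and put $Z_k=J_k-d-1/2$. By (3.3), $Z_k\ge1$ for all $k\le T$. The second part of (3.4) can be written
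$$
\mathbb E_{\mathbb Q}[Z_{k+1}\mid\mathcal F_k]\le Z_k\Big(1-\frac d{J_k-d}\Big).
$$
Jensen's inequality then gives
$$
\mathbb E_{\mathbb Q}[\log Z_{k+1}\mid\mathcal F_k]\le\log Z_k-\frac d{J_k-d}.
$$
In view of the first part of (3.4), the sequence $\frac\rho2\log Z_k+R_1+\dots+R_k$, stopped at $T$, is a nonnegative $\mathbb Q$-supermartingale. Consequently,
$$
\mathbb E_{\mathbb Q}[R]\le\frac\rho2\log(1+x^2). \tag{3.5}
$$
This also holds when $T=0$.

Now suppose that, from every state $(s,y)$ with $s,y>0$ and $J=y^2/s\le2w+2$, finitely many admissible steps reach the threshold with probability at least $\gamma e^{-J}$. Fix an integer $L$. Use such a continuation on $\{T\le L\}$, and stop at time $L$ otherwise. Only finitely many states occur, so adding null steps produces a sequence of deterministic length $n$.

By (3.3), $\eta_1+\dots+\eta_T=x^2-J_T+R$. Hence (1.8) gives
$$
\mathbb P(S_n\ge x)\ge\gamma\,\mathbb E\big[e^{-J_T}\mathbf 1_{T\le L}\big]=\gamma e^{-x^2}\,\mathbb E_{\mathbb Q}\big[e^{-R}\mathbf 1_{T\le L}\big].
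$$
As $L\to\infty$, the last expectation increases to $\mathbb E_{\mathbb Q}[e^{-R}]$. By Jensen's inequality and (3.5), for $L$ large enough,
$$
\mathbb P(S_n\ge x)\ge\frac\gamma2\,(1+x^2)^{-\rho/2}e^{-x^2}. \tag{3.6}
$$

It remains to choose the continuation. For (3.1), use the examples of Subsection 2.1 at level $\sqrt J$, multiplied by $\sqrt s$. Since $vJ/(1+w)\le2$, they give an absolute constant $\gamma$.

For (3.2), use six more copies of $\xi_v$, each with weight $\sqrt{s/(6\varphi(v))}$. We have $J\varphi(v)\le(2w+2)\varphi(v)\le6$, so the threshold is reached when all six are equal to $1$. We may thus take $\gamma=(v/2)^6$ in (3.6). $\square$

*Example 3.3.* Centered Bernoulli variables with parameter $p<1/2$ correspond to $v=p/(1-p)$. For $p=1/4$, $1/10$ and $1/100$, the exponent $\rho$ is approximately $0.82$, $0.49$ and $0.09$.

## 4 Upper bounds for martingales

This section gives two explicit inequalities. The first shows that the construction of Section 3 is optimal. The second concerns the inequalities of [4] in which $\varphi(\theta)$ is replaced by its polynomial majorant $(1+4\theta+\theta^2)/3$.

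**Theorem 4.1.** *Assume (1.1), with $\theta_k\ge v$ for a constant $0<v\le1$. Then, for all $x,A>0$,*
$$
\mathbb P(S_k\ge x\text{ and }A_k\le A\text{ for some }k\le n)\le\frac32\Big(1+\frac{\varphi(v)x^2}{64A}\Big)^{-\rho(v)/2}\exp\Big(-\frac{x^2}A\Big). \tag{4.1}
$$
*In particular, $P_{\rm mart}(v,x)\le16\,(1+x^2)^{-\rho(v)/2}e^{-x^2}$.*

**Theorem 4.2.** *Assume (1.1), and let $W_k=\sum_{j\le k}b_j^2(1+4\theta_j+\theta_j^2)$. Then, for all $x,W>0$,*
$$
\mathbb P(S_k\ge x\text{ and }W_k\le W\text{ for some }k\le n)\le\frac32\Big(1+\frac{x^2}{64W}\Big)^{-1/2}\exp\Big(-\frac{3x^2}W\Big). \tag{4.2}
$$
*The same inequality holds for martingale differences with predictable bounds $\alpha_k\le X_k\le\beta_k$, if $W_k$ is replaced by $D_k+2V_k$, where*
$$
D_k=\sum_{j\le k}(\beta_j-\alpha_j)^2,\qquad V_k=\sum_{j\le k}\mathbb E[X_j^2\mid\mathcal F_{j-1}].
$$

*Remark 4.3.* Theorem 4.2 inserts a factor of Gaussian order in Theorems 2.41 and 2.47 of [4], and in the first inequality of (2.76) there. Symmetric signs and the central limit theorem show that (4.2) is optimal up to an absolute constant, for all $x$ and $W$.

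The classical bound $\mathbb P(G\ge z)\ge e^{-z^2/2}/\sqrt{2\pi(z^2+4)}$ shows that the right-hand side of (4.2) is at most $74\,\mathbb P(G\sqrt{W/6}\ge x)$. Pinelis [13, Theorem 2.3] has the better constant $5.7$, but assigns to each step the variance $b_k^2(1+\theta_k)^2/4$. This exceeds ours by $b_k^2(1-\theta_k)^2/12$.

The proofs rest on two lemmas. The first is a version of (1.6) for Gaussian kernels, and it is the source of the exponent $\rho$.

**Lemma 4.4.** *Let $0<\theta\le1$, $b>0$ and $c_0=b^2\varphi(\theta)/2$. For all real $y$ and all $g>0$,*
$$
\mathbb E\Big[\exp\Big(-\frac{(y-b\xi_\theta)^2}{2g}\Big)\Big]\le\exp\Big(-\frac{y^2}{2(g+c_0)}-\frac{\rho(\theta)c_0}{2g}+\frac{3c_0^2}{4g^2}\Big). \tag{4.3}
$$

**Proof.** By homogeneity, we may take $b=2/(1+\theta)$. Write $\theta=e^{-2h}$, $z_0=\tanh h$ and $\beta=h/\tanh h\ge1$. As in (2.4), $b\xi_\theta=\varepsilon+z_0$ and $c_0=1/\beta$. Put
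$$
I(z)=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z),\qquad \Phi(\beta)=\min_{|z|\le1}\Big(I(z)+\frac\beta2(1-z^2)\Big).
$$
Up to normalization, $\Phi$ is the free energy of the Curie–Weiss model. Since $I'=\operatorname{artanh}$, the minimum is attained exactly at $\pm z_0$. Therefore
$$
\Phi(\beta)=\frac\beta2(1+z_0^2)-\log\cosh h,\qquad 2\beta\Phi'(\beta)=\beta(1-z_0^2)=\rho(\theta). \tag{4.4}
$$

The law on $\{-1,1\}$ with mean $z$ has relative entropy $I(z)+hz+\log\cosh h$ with respect to the law of $\varepsilon$. By the Gibbs variational formula, minus the logarithm of the left-hand side of (4.3) equals
$$
\min_{|z|\le1}\Big(\frac{(y-z-z_0)^2+1-z^2}{2g}+I(z)+hz+\log\cosh h\Big).
$$
Insert the inequality
$$
\frac{(y-z-z_0)^2}{2g}\ge\frac{y^2}{2(g+c_0)}-\frac\beta2(z+z_0)^2.
$$
The terms linear in $z$ cancel, because $\beta z_0=h$. By (4.4), the minimum is thus at least
$$
\frac{y^2}{2(g+c_0)}+\Phi(\beta+1/g)-\Phi(\beta).
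$$

To estimate the last difference, view $\rho$ as a function of $\log\beta$ through the parameter $w=2h$. Differentiation gives
$$
\frac{d\rho}{d\log\beta}=-\frac{w\coth w-1}{(\sinh w)/w-1}\ge-2,
$$
since $w\coth w\le1+w^2/3$ and $(\sinh w)/w\ge1+w^2/6$. Passing from $\beta$ to $\beta+1/g$ increases $\log\beta$ by $\ell=\log(1+c_0/g)$. Hence, by (4.4),
$$
\Phi(\beta+1/g)-\Phi(\beta)\ge\frac{\rho(\theta)\ell-\ell^2}2\ge\frac{\rho(\theta)c_0}{2g}-\frac{3c_0^2}{4g^2}.
$$
The last step uses $\rho\le1$ and $a-a^2/2\le\log(1+a)\le a$ for $a\ge0$. $\square$

The second lemma contains both theorems. It allows steps with $\rho(\theta_k)$ below the desired exponent, provided that they are charged slightly more.

**Lemma 4.5.** *Assume (1.1). Let $0\le r\le1$ and $0<\kappa\le1$, and let $(c_k)$ be a predictable sequence with*
$$
c_k\ge\kappa b_k^2,\qquad c_k\ge\frac{b_k^2\varphi(\theta_k)}2\Big(1+\kappa\big(r-\rho(\theta_k)\big)_+^2\Big). \tag{4.5}
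$$
*Then, for all $x,\sigma>0$,*
$$
\mathbb P\Big(S_k\ge x\text{ and }\sum_{j\le k}c_j\le\sigma^2\text{ for some }k\le n\Big)\le\frac32\Big(1+\frac{\kappa x^2}{64\sigma^2}\Big)^{-r/2}\exp\Big(-\frac{x^2}{2\sigma^2}\Big).
$$

**Proof.** Stop the sequence when it reaches $x$, or just before $\sum c_j$ would exceed $\sigma^2$. Then add a last step with $X=b=0$, whose value of $c$ brings the total to $\sigma^2$. This step satisfies (4.5). After multiplication by $x/\sigma^2$, it is enough to bound $\mathbb P(S_n\ge N)$ when $\sum_kc_k=N=x^2/\sigma^2$.

Let $M=64/\kappa$. For $s\ge0$ and real $y$, define
$$
m(s)=M+16\log(1+s/M),\qquad g(s)=s+m(s),
$$
$$
H(s,y)=\max_{t\ge1/2}\Big(ty-\frac{st^2}2-\frac{m(s)(t-1)^2}2\Big),\qquad f(s)=\int_0^s\Big(\frac r{2g(a)}-\frac M{4(a+M)^2}\Big)da .
$$
The maximum is attained at $t=\max\big(1/2,(y+m(s))/g(s)\big)$.

Consider a single step $X$ with constants $b,\theta,c$ satisfying (1.1) and (4.5), and let $s\ge c$. Write $s_1=s-c$, $m_1=m(s_1)$ and $g_1=g(s_1)$. We claim that
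$$
\Gamma:=-\log\mathbb E\big[e^{-H(s_1,y-X)}\big]-H(s,y)\ \ge\ f(s)-f(s_1). \tag{4.6}
$$
Let $t$ be the maximizer for $H(s,y)$. Using the same $t$ after the step gives
$$
\Gamma\ge\frac{ct^2}2-\log\mathbb E[e^{tX}]+\frac{(m(s)-m_1)(t-1)^2}2. \tag{4.7}
$$
We distinguish three cases.

*Case 1: $t\le3/4$.* By (1.6), (4.5) and (4.7),
$$
\Gamma\ge\frac{m(s)-m_1}{32}=\int_{s_1}^s\frac{da}{2(a+M)}\ge f(s)-f(s_1).
$$

*Case 2: $t>3/4$ and $c\ge4b$.* Here $X\le c/4$, so (4.7) gives
$$
\Gamma\ge c\Big(\frac{t^2}2-\frac t4\Big)\ge\frac{3c}{32}\ge\frac c{2M}\ge f(s)-f(s_1).
$$

*Case 3: $t>3/4$ and $c<4b$.* From $\kappa b^2\le c<4b$ we get $b<M/16$ and $c<M/4$. Also $m(s)-m_1\le16c/M\le c/4$ and $y+m(s)>3g(s)/4$. Put $Y=y+m_1$. Since $g_1\ge M$, every $z\le b$ satisfies
$$
Y-z\ge\frac34g_1-\frac c4-b\ge\frac{g_1}2 .
$$
The constraint $t\ge1/2$ is therefore inactive in $H(s_1,y-z)$, and
$$
e^{-H(s_1,y-z)}=e^{m_1/2}F(z),\qquad\text{where}\quad F(z)=\exp\Big(-\frac{(Y-z)^2}{2g_1}\Big).
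$$
With $p=(Y-z)/g_1\ge1/2$, we have $F'''(z)=(p^3-3p/g_1)F(z)\ge0$, because $g_1\ge64$. Moreover,
$$
F(z)=\frac12\int_{-\infty}^b(z-a)_+^2F'''(a)\,da\qquad(z\le b).
$$
Hence (1.5) gives $\mathbb E[F(X)]\le\mathbb E[F(b\xi_\theta)]$, and Lemma 4.4 applies. With $c_0=b^2\varphi(\theta)/2\le c$, we also have
$$
\frac{Y^2}{2(g_1+c_0)}-\frac{m_1}2\ \ge\ ty-\frac{(s_1+c_0)t^2}2-\frac{m_1(t-1)^2}2\ \ge\ H(s,y)+\frac{c-c_0}4 .
$$
It follows that
$$
\Gamma\ge\frac{c-c_0}4+\frac{\rho(\theta)c_0}{2g_1}-\frac{3c_0^2}{4g_1^2}. \tag{4.8}
$$

Let $\delta=(r-\rho(\theta))_+$. By (4.5), and by minimizing a quadratic in $\delta$,
$$
\frac{c-c_0}4\ge\frac{r(c-c_0)}{2g_1}+\frac{\kappa c_0\delta^2}8,\qquad \frac{\kappa\delta^2}8-\frac\delta{2g_1}\ge-\frac1{2\kappa g_1^2}=-\frac M{128g_1^2}.
$$
Insert these inequalities in (4.8), and use $\rho(\theta)\ge r-\delta$ and $c_0\le c<M/4$. This gives
$$
\Gamma\ge\frac{rc}{2g_1}-\Big(\frac3{16}+\frac1{128}\Big)\frac{Mc}{g_1^2}\ge\frac{rc}{2g_1}-\frac{Mc}{5g_1^2}.
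$$
On the other hand, $s+M\le\frac54(s_1+M)$ and $s_1+M\le g_1$, so that
$$
f(s)-f(s_1)\le\frac{rc}{2g_1}-\frac{Mc}{4(s+M)(s_1+M)}\le\frac{rc}{2g_1}-\frac{Mc}{5g_1^2}.
$$
This proves (4.6) in all cases.

Now let $s_k=N-c_1-\dots-c_k$. Applied conditionally, (4.6) shows that
$$
U_k=\exp\big(-H(s_k,N-S_k)-f(s_k)\big)
$$
is a nonnegative supermartingale. We have $H(N,N)=N/2$, and $H(0,y)\le0$ for $y\le0$. Thus $U_n\ge1$ on $\{S_n\ge N\}$, and
$$
\mathbb P(S_n\ge N)\le e^{-N/2-f(N)}.
$$
Finally, $1/g(a)\ge1/(a+M)-16\log(1+a/M)/(a+M)^2$. Integration yields
$$
f(N)\ge\frac r2\log\Big(1+\frac NM\Big)-\frac8M-\frac14\ge\frac r2\log\Big(1+\frac NM\Big)-\frac38 .
$$
Since $e^{3/8}<3/2$, the lemma is proved. $\square$

**Proof of Theorem 4.1.** Apply Lemma 4.5 with
$$
r=\rho(v),\qquad\kappa=\varphi(v)/2,\qquad c_k=b_k^2\varphi(\theta_k)/2,\qquad\sigma^2=A/2.
$$
Condition (4.5) holds because $\varphi$ and $\rho$ are increasing. This gives (4.1).

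Next take $A=1$ and $v=e^{-w}$. Since $\varphi(v)\ge2v$, the factor in front of the exponential in (4.1) is at most
$$
\tfrac32\sqrt{32}\;e^{w\rho(v)/2}\,(1+x^2)^{-\rho(v)/2}.
$$
We have $w\rho(v)\le w/(1+w^2/6)\le\sqrt6/2$, and $\frac32\sqrt{32}\,e^{\sqrt6/4}<16$. This proves the last assertion. Together with Section 2 and Theorem 3.1, it also completes the proof of Theorem 1.1. $\square$

**Proof of Theorem 4.2.** Apply Lemma 4.5 with
$$
r=1,\qquad\kappa=1/6,\qquad c_k=b_k^2(1+4\theta_k+\theta_k^2)/6,\qquad\sigma^2=W/6.
$$
The first condition in (4.5) is clear. With $\theta_k=e^{-w}$ and $s=(\sinh w)/w$, the second one reads
$$
\frac{2+\cosh w}{3s}\ge1+\frac16\Big(1-\frac1s\Big)^2,
$$
that is, $2s\cosh w+6s-7s^2-1\ge0$. This follows from the expansion
$$
2s\cosh w+6s-7s^2-1=\sum_{j\ge2}\frac{2^{2j+1}(2j-5)+12(j+1)}{(2j+2)!}\,w^{2j},
$$
whose coefficients are all positive. Hence (4.2) holds.

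For the last assertion, we use the reduction from the proof of [4, Theorem 2.47]. Let $v_k=\mathbb E[X_k^2\mid\mathcal F_{k-1}]$. If $v_k=0$, take $b_k=0$ and $\theta_k=1$. Otherwise take $b_k=\max(-\alpha_k,\beta_k)$ and $\theta_k=v_k/b_k^2$. Since $v_k\le-\alpha_k\beta_k$, we have $\theta_k\le1$ and
$$
b_k^2(1+4\theta_k+\theta_k^2)=(b_k+v_k/b_k)^2+2v_k\le(\beta_k-\alpha_k)^2+2v_k.
$$
Thus $W_k\le D_k+2V_k$, and the assertion follows from (4.2). $\square$
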